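# CONVEX PARTICLES THAT PASS FOR SPHERES IN LINEAR SECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Spektor–Lord–Willis equation unfolds sphere sizes from chord lengths. It is asked for which convex particles this equation has a nonnegative solution along lines of every direction. For a population of finitely many types of centrally symmetric particles, with no smoothness assumed, this is proved to happen if and only if all the particles are ellipsoids. The negative part of the solution is bounded from below in terms of the deficits in the Blaschke–Santaló inequality. Neither symmetry nor finiteness can be dropped. Nonnegative solutions exist for all cones (if infinitely many small spheres are allowed), for an open set of smooth asymmetric bodies, and for every smooth, positively curved body with a suitable continuous size distribution. Finally, normalized populations of $N$ types are considered, all similar to a fixed smooth, positively curved, symmetric body other than an ellipsoid. Lines of total length of order $N^3$, chosen in advance, suffice to detect the misfit, and in the worst case the exponent 3 cannot be lowered.

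**Keywords:** inverse problem, stereology, chord length distribution, characterization of ellipsoids, goodness-of-fit test.

**Mathematics Subject Classification:** 60D05, 52A40, 62G10, 45Q05.

## 1. THE UNFOLDING PROBLEM FOR NON-SPHERICAL PARTICLES

Let $\nu$ be a finite measure on the set of convex bodies contained in some fixed ball of $\mathbb R^3$. It will be called a *population*. The particles hidden in the medium are the sets $p+K$, where the pairs $(p,K)$ form a Poisson process with mean measure $\lambda_3\otimes\nu$. (Throughout, $\lambda_k$ is the Lebesgue measure, $\mathcal H^k$ the Hausdorff measure and $\sigma$ the uniform probability on the unit sphere $S^2$.)

The medium is probed with a line of direction $u\in S^2$, and the lengths of the chords cut by the particles are recorded. For $x\in u^\perp$, let $r_{K,u}(x)$ be half the length of $K\cap(x+\mathbb Ru)$, and put

$$A_{K,u}(s)=\frac1\pi\,\lambda_2\{x\in u^\perp:\ r_{K,u}^2(x)>s\},\qquad A_{\nu,u}(s)=\int A_{K,u}(s)\,\nu(\mathrm dK),\qquad s\ge0 .$$

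Consider the chords with midpoints in a portion of the line of length $t/\pi$. By the mapping theorem, their squared half-lengths form a Poisson process with $tA_{\nu,u}(s)$ expected points above $s$. As in [12], $t$ is called the size of the experiment.

A ball of radius $R$ has $A_{K,u}(s)=(R^2-s)_+$. An experimenter who takes the particles for spheres will therefore look for a measure $\mu_u$ of radii such that

$$A_{\nu,u}(s)=\int_{(0,\infty)}(R^2-s)_+\,\mu_u(\mathrm dR). \tag{1}$$

If $\mu_u$ has a density $f$, differentiation turns (1) into the usual equation $g(r)=2r\int_r^\infty f(R)\,\mathrm dR$ for the intensity of half-lengths. In the variable $s=R^2$, the solution of (1) is the distributional derivative $A''_{\nu,u}$. It is thus a nonnegative measure exactly when $A_{\nu,u}$ is convex. In that case $\nu$ is said to *pass for spheres in the direction $u$*, because the data have the same law as those from a population of spheres. The measure $\mu_u$ may depend on $u$. It may also have infinite mass near zero, although $\int R^2\,\mathrm d\mu_u$ is finite.

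Equation (1) goes back to Spektor ([11]) and to Lord and Willis ([6]), and will be called the SLW equation. Its treatment as a Poisson inverse problem is due to Szkutnik ([12]). Minimax estimators and confidence bands were constructed in [2] and [1]. All these papers take the spherical shape for granted, and the shape is also assumed known in the work [13] on planar sections of general convex particles. A planar section, however, shows whether the profiles are circles, while a chord shows nothing of the shape. Along a line, nonnegativity of $\mu_u$ is the only restriction that the assumption of sphericity imposes. To the best of our knowledge, it has not been asked which shapes this restriction excludes.

Ellipsoids are not excluded. Linear maps multiply all parallel chords by a common factor, so an ellipsoid looks in each direction like spheres of a single size. The version of this fact averaged over directions is classical in small-angle scattering (Mittelbach and Porod, [8]). The closest converse known to us is due to Meyer, Reisner and Schmuckenschläger ([7]). It implies that one centrally symmetric convex body is an ellipsoid if its chord length distributions in all directions agree up to scale. Here only an inequality is assumed, and only for the pooled chords of many different bodies. The question also differs from the covariogram problem (see [5] and the references there), which asks whether the chord length distributions determine a single body.

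The purpose of this paper is to answer the question for finitely many types of symmetric particles, and to find the limits of the answer. In Section 2, the contribution of the longest chords of a symmetric particle to the solution of (1) is computed. Section 3 contains the characterization of ellipsoids, the populations that escape it, and the length of line needed to detect the misfit. Explicit examples are given in Section 4. The proofs of the theorems, followed by three lemmas, form the Appendix.

## 2. THE LONGEST CHORDS OF A SYMMETRIC PARTICLE

Write $v(K)=3\lambda_3(K)/(4\pi)$, so that the unit ball has $v=1$. If $d(p,u)$ is the distance from $p\in K$ to the boundary in the direction $u$, then $v(K)=\int d^3(p,u)\,\sigma(\mathrm du)$. Integration over $p\in K$, chord by chord, gives $v(K)\lambda_3(K)=4\iint r_{K,u}^4\,\mathrm dx\,\sigma(\mathrm du)$. This is the classical Crofton–Hadwiger formula, and it can be written as

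$$6\iint_0^\infty sA_{K,u}(s)\,\mathrm ds\,\sigma(\mathrm du)=v^2(K). \tag{2}$$

Three standard facts on convex bodies will be used (see [10]).

- **F1.** At $\mathcal H^2$-almost every $p\in\partial K$, the boundary has a unique outer unit normal $n(p)$ and a second order Taylor expansion, which defines the Gauss curvature $\kappa(p)$.
- **F2.** The function $\kappa$ is the density of the absolutely continuous part of the Gauss curvature measure. Consequently, $\int_{\partial K}\psi(n(p))\kappa(p)\,\mathrm d\mathcal H^2\le4\pi\int\psi\,\mathrm d\sigma$ for every Borel function $\psi\ge0$.
- **F3** (Blaschke–Santaló). If $K=-K$ and $K^\circ$ is the polar body, then $v(K)v(K^\circ)\le1$, with equality if and only if $K$ is an ellipsoid.

Now let $K=-K$ and let $\rho=\rho_K(u)$ be the radial function. The function $r=r_{K,u}$ is concave and even on the projection of $K$, so its maximum is $r(0)=\rho$. The map $u\mapsto p=\rho_K(u)u$ is bi-Lipschitz. By F1, for almost every $u$ the upper boundary of $K$ near $p$ is the graph of

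$$\varphi(x)=\rho+\langle\beta,x\rangle-\tfrac12x^T\mathbf Mx+o(|x|^2),$$

with a nonnegative definite matrix $\mathbf M$. By symmetry, $r(x)=[\varphi(x)+\varphi(-x)]/2$, and so $r^2(x)=\rho^2-\rho\,x^T\mathbf Mx+o(|x|^2)$. If $\det\mathbf M>0$, the convex sets $\eta^{-1/2}\{r^2>\rho^2-\eta\}$ converge to the ellipse $\{\rho\,x^T\mathbf Mx\le1\}$ as $\eta\downarrow0$. If $\det\mathbf M=0$, their areas tend to infinity, by Fatou's lemma. In both cases,

$$a_K(u):=\lim_{\eta\downarrow0}\frac{A_{K,u}(\rho^2-\eta)}{\eta}=\frac1{\rho\sqrt{\det\mathbf M}}\in(0,\infty].$$

When finite, $a_K(u)$ is the jump of the slope of $A_{K,u}$ at $\rho^2$. In other words, it is the apparent number of spheres of radius $\rho$.

Since $\kappa(p)=\det\mathbf M/(1+|\beta|^2)^2$ and $\langle p,n(p)\rangle=\rho/(1+|\beta|^2)^{1/2}$, one has

$$a_K(u)=\rho^{-3}\kappa_0^{-1/2},\qquad\text{where }\kappa_0=\kappa(p)/\langle p,n(p)\rangle^4 . \tag{3}$$

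Further, $4\pi\rho^3\,\mathrm d\sigma=\langle p,n(p)\rangle\,\mathrm d\mathcal H^2$. With $h_K$ denoting the support function, F2 gives

$$\int\rho^3\kappa_0\,\mathrm d\sigma\le\int h_K^{-3}\,\mathrm d\sigma=v(K^\circ).$$

Jensen's inequality for the probability measure $\rho^3\,\mathrm d\sigma/v(K)$ then yields

$$\int\rho^6a_K\,\mathrm d\sigma=\int\rho^3\kappa_0^{-1/2}\,\mathrm d\sigma\ge v(K)^{3/2}v(K^\circ)^{-1/2}. \tag{4}$$

Inequality (4), combined with F3, is the case $p=-1$ of the $L_p$ affine isoperimetric inequality of Werner and Ye ([14], Theorem 4.2), and this last step is their argument. The idea of reading the curvature from the overlap of $K$ with nearly disjoint translates is due to Schmuckenschläger ([9]).

Formulas (2)–(4) give

**Proposition 1.** *Let $K=-K$ be a convex body and put*

$$\Delta(K)=v^2(K)\left[\big(v(K)v(K^\circ)\big)^{-1/2}-1\right].$$

*The limit $a_K(u)$ exists for almost every $u$. It is finite almost everywhere if and only if $\kappa>0$ almost everywhere. Moreover,*

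$$\int\left[\rho_K^6(u)\,a_K(u)-6\int_0^\infty sA_{K,u}(s)\,\mathrm ds\right]\sigma(\mathrm du)\ \ge\ \Delta(K)\ \ge\ 0,$$

*and $\Delta(K)=0$ if and only if $K$ is an ellipsoid.*

## 3. NONNEGATIVITY OF THE UNFOLDED DISTRIBUTION

The misfit of the SLW equation in the direction $u$ will be measured with

$$D(\nu,u)=\sup\left\{-\int_0^\infty A_{\nu,u}\,\phi''\,\mathrm ds:\ \phi\in C_c^\infty(0,\infty),\ 0\le\phi(s)\le s^3\right\}.$$

If $D(\nu,u)$ is finite, then $A''_{\nu,u}$ is a locally finite signed measure on $(0,\infty)$ and

$$D(\nu,u)=\int R^6\,\mu_u^-(\mathrm dR),$$

where $\mu_u^-$ is the negative part of the solution of (1). In particular, $\nu$ passes for spheres in the direction $u$ if and only if $D(\nu,u)=0$. Translations do not change $A_{K,u}$, so symmetric bodies will always be centered at the origin.

**Theorem 1.** *Let $\nu=\sum_{i=1}^Nw_i\delta_{K_i}$, where $w_i>0$ and $K_1,\dots,K_N$ are centrally symmetric convex bodies. Then*

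$$\int D(\nu,u)\,\sigma(\mathrm du)\ \ge\ \sum_{i=1}^Nw_i\,\Delta(K_i).$$

*Consequently, $\nu$ passes for spheres in almost every direction if and only if every $K_i$ is an ellipsoid.*

The shapes, sizes and orientations of the $K_i$ are unrelated, and no regularity is assumed. The mean chord counts of a specimen that contains finitely many particles, probed with uniformly positioned lines, are also of this form. Thus one symmetric particle other than an ellipsoid cannot be masked by any finite collection of symmetric convex particles.

The sixth moment is used because, by (2), its average over directions depends on the volumes only. Proposition 1 shows that the atoms produced by the longest chords already exceed this average, and the excess has to be compensated with negative mass.

The next theorem shows that both assumptions of Theorem 1 are needed. A *cone* is the convex hull of a planar convex body and a point outside its plane, so that all pyramids and tetrahedra are cones. A convex body $K$ is called *smooth* if $K=\{G\le0\}$, where $G$ is a $C^\infty$ function with positive definite Hessian on an open convex neighbourhood of $K$. Smooth bodies thus have positive curvature. Two of them are close if their defining functions are close in the $C^\infty$ topology.

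**Theorem 2.** *Each of the following populations passes for spheres in every direction.*

1. *Any population of cones.*
2. *Any population of nonsingular affine images of the body*
$$K_\varepsilon=\{p:\ |p|<2,\ |p|^2+2\varepsilon P(p)\le1\},$$
*where $P\ne0$ is a homogeneous harmonic polynomial of degree three and $0<\varepsilon\le\varepsilon_0(P)$. The body $K_\varepsilon$ is smooth and has no center of symmetry. It may be replaced with any smooth body sufficiently close to it.*
3. *The population of the bodies $\sqrt\xi\,K$, where $K$ is any smooth body, $\xi$ has the density $\varepsilon\xi^{\varepsilon-1}$ on $(0,1)$, and $0<\varepsilon\le\varepsilon_0(K)$.*

If the particles in Theorem 2 are in addition rotated uniformly at random, then $\mu_u$ does not depend on $u$. One population of spheres then reproduces the law of the data along every line.

Part 3 suggests that the misfit found in Theorem 1 becomes hard to see when the number of types is large. To quantify this, fix a smooth, centrally symmetric body $K$ which is contained in the unit ball and is not an ellipsoid. For $0<m\le1$, let $\mathcal P_N(m)$ be the class of populations $\sum_{i=1}^Nw_i\delta_{K_i}$ such that:

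- **A1.** $K_i=\sqrt{\xi_i}\,\mathbf O_iK$, with $\xi_i\in(0,1]$ and with rotations $\mathbf O_i$.
- **A2.** $w_i\ge0$, $\sum_iw_i\le1$ and $\sum_iw_i\xi_i^3\ge m$.

Assumption A2 keeps the expected number of chords of order $t$. Let $\mathcal P_0$ be the class of all populations that pass for spheres in every direction.

A *procedure of size $t$* selects finitely many directions $u_j$ and sizes $t_j$ with $\sum_jt_j=t$. The selection may be random, but it is made before any data are seen. The corresponding Poisson processes of chord lengths are then observed independently, as happens for portions of lines that lie far apart, and $\mathcal P_0$ is accepted or rejected. Define

$$e_N(t)=\inf\left[\sup_{\nu\in\mathcal P_0}\mathrm P_\nu(\text{reject})+\sup_{\nu\in\mathcal P_N(m)}\mathrm P_\nu(\text{accept})\right],$$

with the infimum taken over all procedures of size $t$.

**Theorem 3.** *With $K$ as above, the following statements hold.*

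1. *For all $m\in(0,1]$ and $\alpha\in(0,1)$ there is $C=C(K,m,\alpha)$ such that $e_N(t)\le2\alpha$ whenever $t\ge CN^3$.*
2. *There is $m_0=m_0(K)>0$ such that, for every $m\le m_0$ and every $\gamma>0$, one has $e_N(N^{3-\gamma})\to1$ as $N\to\infty$.*

The test in part 1 compares the counts in two adjacent bins of width of order $1/N$, along a bounded number of random lines. Part 2 is proved by moment matching, a method used for testing monotonicity in white noise by Juditsky and Nemirovski ([3]). The random measures used for the matching are of the kind that appears in Kingman's paintbox construction ([4]).

Two questions remain open. Theorem 3 determines the necessary length only up to a factor $N^{o(1)}$, and Theorem 2 does not classify all asymmetric bodies that pass for spheres.

## 4. EXPLICIT EXAMPLES

Take a right pyramid of height $\pi R$ with a square base of side $2R$, and let $u$ be parallel to an edge of the base. The projection is a triangle of area $\pi R^2$. The half-chord grows linearly from $0$ at the apex to $R$ at the base, which gives $A_{K,u}(s)=(R^2-s)_+$. Replacing every sphere in a population with such a pyramid therefore leaves the law of the data in the direction $u$ unchanged.

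Next, let $K$ be any cone, and let $u$ be the direction of a segment of length $2\beta$ that joins the apex with an inner point of the base. Then $A_{K,u}(s)=A_{K,u}(0)(1-\sqrt s/\beta)_+^2$, and the unfolded density is

$$f(R)=\frac{A_{K,u}(0)}{\beta R^2},\qquad0<R<\beta .$$

Identical cones thus look like spheres of all radii below $\beta$, with infinitely many small ones.

Finally, for $-1/5<\tau<1$, consider the smooth symmetric body

$$K=\{(x,y,z):\ |z|\le1,\ x^2+y^2+(1-\tau)z^2+\tau z^4\le1\}.$$

Along the $z$-axis, $A_{K,u}(s)=1-(1-\tau)s-\tau s^2$ on $[0,1]$, so that

$$\mu_u(\mathrm dR)=(1+\tau)\,\delta_1(\mathrm dR)-4\tau R\,\mathbf 1_{(0,1)}(R)\,\mathrm dR .$$

For $\tau>0$, the misfit in this direction equals $\tau/2$. For $\tau<0$, the body passes for spheres along the $z$-axis and, by Lemma 2 below, in all nearby directions. Hence, in Theorem 1, "almost every direction" cannot be replaced with "an open set of directions".

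## 5. APPENDIX

*Proof of Theorem 1.* One may assume that $D(\nu,u)<\infty$ for almost every $u$. For such $u$, write $A=A_{\nu,u}$, $A_i=A_{K_i,u}$, $\rho_i=\rho_{K_i}(u)$ and $a_i=a_{K_i}(u)$. Since $A''$ is a locally finite measure, $A$ is locally Lipschitz on $(0,\infty)$. All the $A_i$ are nonincreasing, so each of them is locally Lipschitz as well. Hence $a_i<\infty$ for almost every $u$. By Proposition 1, every $K_i$ has positive curvature almost everywhere.

Lemma 1, applied with $K=K_i$ and $\ell=\rho_{K_j}$, now shows that for almost every $u$ the function $A_i$ is differentiable at $\rho_j^2$ whenever $\rho_j<\rho_i$. Also, $A_i$ vanishes on $[\rho_i^2,\infty)$ and has the left derivative $-a_i$ at $\rho_i^2$. Therefore

$$A''(\{\rho_j^2\})=\sum_{i:\ \rho_i=\rho_j}w_ia_i,\qquad j=1,\dots,N. \tag{5}$$

If $A$ is differentiable at $\eta>0$, integration by parts gives

$$\int_{(\eta,\infty)}s^3A''(\mathrm ds)=-\eta^3A'(\eta)+3\eta^2A(\eta)+6\int_\eta^\infty sA(s)\,\mathrm ds .$$

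By (5), for $\eta<\min_i\rho_i^2$ the left-hand side is at least $\sum_iw_i\rho_i^6a_i-D(\nu,u)$. Because $\int|A'|\le A(0)$, one can let $\eta\to0$ along a sequence on which $\eta A'(\eta)\to0$. This yields

$$D(\nu,u)\ge\sum_{i=1}^Nw_i\left[\rho_i^6a_i-6\int_0^\infty sA_i(s)\,\mathrm ds\right].$$

Integration over $u$ and Proposition 1 prove the inequality. If $\nu$ passes for spheres in almost every direction, all the $\Delta(K_i)$ must vanish, so all the $K_i$ are ellipsoids. Conversely, an ellipsoid has $A_i(s)=a_i(\rho_i^2-s)_+$, which is convex. □

*Proof of Theorem 2.* Convexity is preserved under mixing. For a nonsingular linear map $\mathbf T$, one has $A_{\mathbf TK,u}(s)=c_1A_{K,u'}(c_2s)$, where $u'$ is the direction of $\mathbf T^{-1}u$ and $c_1,c_2>0$ do not depend on $s$. In parts 1 and 2 it is thus enough to consider a single body.

*Part 1.* Put the apex at the origin and denote the base by $B$. For a unit vector $\theta\in u^\perp$, let $H_\theta=\{y\theta+zu:\ y\ge0,\ z\in\mathbb R\}$. This half-plane is invariant under positive dilations, so $K\cap H_\theta$ is the convex hull of the origin and $B\cap H_\theta$. The latter set is a segment, a point or empty. Hence $K\cap H_\theta$ is a triangle with a vertex at the origin, or else $r(y\theta)=0$ for all $y>0$.

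In the first case, let $y_1\le y_2$ be the $y$-coordinates of the other two vertices and let $\beta=r(y_1\theta)$. The function $y\mapsto r(y\theta)$ rises linearly from $0$ to $\beta$ on $[0,y_1]$ and falls linearly to $0$ on $[y_1,y_2]$. One of the two pieces may be absent. For $\tau=\sqrt s/\beta<1$, the set $\{y:\ r^2(y\theta)>s\}$ is an interval with the endpoints $y_1\tau$ and $y_2-(y_2-y_1)\tau$. Consequently,

$$2\int_{\{r^2(y\theta)>s\}}y\,\mathrm dy=y_2(y_2-y_1)\left(1-\frac{\sqrt s}\beta\right)_+^2+y_1y_2\left(1-\frac s{\beta^2}\right)_+ .$$

Both terms are convex in $s$. Integration over $\theta$ shows that $A_{K,u}$ is convex.

*Part 2.* For small $\varepsilon$, the function $G(p)=|p|^2+2\varepsilon P(p)-1$ has a positive definite Hessian on $\{|p|<2\}$ and defines a smooth body. For $x\in u^\perp$, write

$$P(x+zu)=P_0z^3+P_1(x)z^2+P_2(x)z+P_3(x),$$

with $P_j$ homogeneous of degree $j$. Let $w=1-|x|^2>0$. For small $\varepsilon$ there is a factorization

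$$G(x+zu)=(2\varepsilon P_0z+\beta)(z^2+\beta_1z+\beta_2),$$

in which the roots of the quadratic factor are the endpoints of the chord. Comparison of the coefficients gives

$$\beta=1+2\varepsilon P_1-2\varepsilon P_0\beta_1,\qquad\beta\beta_2=2\varepsilon P_3-w,\qquad\beta_1=2\varepsilon(P_2+P_0w)+O(\varepsilon^2).$$

Hence $r^2=\beta_1^2/4-\beta_2=w+\varepsilon q_1+\varepsilon^2q_2+O(\varepsilon^3)$, where

$$q_1=-2(P_3+P_1w),\qquad q_2=4P_1(P_3+P_1w)+4P_0w(P_2+P_0w)+(P_2+P_0w)^2 .$$

Put $x=\sqrt y\,\theta$ with $|\theta|=1$, and denote the mean over $\theta$ by $\langle\cdot\rangle$. For $s\in(0,1)$, the equation $r^2=s$ has the solution

$$y=1-s+\varepsilon q_1+\varepsilon^2(q_2+q_1\partial_yq_1)+O(\varepsilon^3),$$

with the coefficients evaluated at $y=1-s$, and $A_{K_\varepsilon,u}(s)=\langle y\rangle$. By the implicit function theorem, the expansion holds locally uniformly in $s\in(0,1)$, together with its derivatives in $s$.

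Since $q_1$ is odd in $\theta$, its mean is zero. With $U=P_3(\theta)-P_1(\theta)$ and $V=P_2(\theta)-P_0$, one has $q_1=-2\sqrt y\,(P_1(\theta)+yU)$. It follows that $q_2+q_1\partial_yq_1$ is a polynomial of degree at most two in $y$, in which $y^2$ has the coefficient $6U^2+4P_1U+V^2-4P_0V$. Thus

$$A''_{K_\varepsilon,u}(s)=2\varepsilon^2Q(u)+O(\varepsilon^3),\qquad Q(u)=\langle6U^2+4P_1U+V^2-4P_0V\rangle . \tag{6}$$

Harmonicity of $P$ means that the planar Laplacians of $P_2$ and $P_3$ are $-6P_0$ and $-2P_1$. Therefore $P_2=-\frac32P_0|x|^2+H_2$ and $P_3=-\frac14|x|^2P_1+H_3$, where $H_j$ is a planar harmonic polynomial, homogeneous of degree $j$. On the unit circle, $U=H_3-\frac54P_1$ and $V=H_2-\frac52P_0$. Orthogonality of circular harmonics gives

$$Q(u)=\tfrac{65}4P_0^2+\tfrac{35}8\langle P_1^2\rangle+\langle H_2^2\rangle+6\langle H_3^2\rangle .$$

This is continuous in $u$ and, because $P\ne0$, positive.

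Let $b=\max r^2$. By Lemma 2, $A''_{K_\varepsilon,u}(bs)$ is a smooth function of $(u,s,\varepsilon)$ for $s$ in the closed interval $[0,1]$. By (6) and continuity, its second order Taylor polynomial in $\varepsilon$ is $2\varepsilon^2Q(u)$ for all these $s$. The remainder is then $O(\varepsilon^3)$ uniformly in $(u,s)$. Hence, for small $\varepsilon>0$, one has $A''_{K_\varepsilon,u}>0$ on $[0,b]$ for all $u$. By Lemma 2, the same holds for all sufficiently close smooth bodies.

Since $A$ decreases to zero on $[0,b]$ and vanishes afterwards, it is convex on $[0,\infty)$. These bodies are not ellipsoids, because $A''>0$ on $[0,b]$. By Theorem 1, they have no center of symmetry.

*Part 3.* Rescale $K$ so that $b=b(u)=\max r_{K,u}^2\le1$ for all $u$. Let $F_u=-A'_{K,u}$ on $[0,b)$ and $F_u=0$ on $[b,\infty)$. By Lemma 2, there are positive constants, independent of $u$, such that

$$c_0\le F_u\le C_0,\qquad|F_u'|\le C_0,\qquad|F_u''|\le C_0\qquad\text{on }[0,b). \tag{7}$$

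Identify a finite measure $\omega$ on $(0,1]$ with the corresponding population of the bodies $\sqrt\xi\,K$. Then

$$F_{\omega,u}(s):=-A'_{\omega,u}(s)=\int F_u(s/\xi)\,\omega(\mathrm d\xi).$$

For $\omega_0(\mathrm d\xi)=\varepsilon\xi^{\varepsilon-1}\mathrm d\xi$ and $0<s<b$, this equals $\varepsilon s^\varepsilon\int_s^bF_u(y)y^{-\varepsilon-1}\mathrm dy$. Differentiation gives

$$-F'_{\omega_0,u}(s)=\varepsilon s^{\varepsilon-1}\left[F_u(s)b^{-\varepsilon}+\varepsilon\int_s^b\frac{F_u(s)-F_u(y)}{y^{1+\varepsilon}}\,\mathrm dy\right]\ge\frac{c_0}2\,\varepsilon s^{\varepsilon-1}, \tag{8}$$

provided that $\varepsilon<1$ and $C_0\varepsilon/(1-\varepsilon)\le c_0/2$. So $F_{\omega_0,u}$ is nonincreasing and $A_{\omega_0,u}$ is convex. □

*Proof of Theorem 3.* The notation of the last part of the preceding proof is retained.

*Part 1.* Let $\nu\in\mathcal P_N(m)$. The function

$$F_{\nu,u}(s)=-A'_{\nu,u}(s)=\sum_iw_iF_{\mathbf O_i^Tu}(s/\xi_i)$$

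has at most $N$ jumps and vanishes for $s\ge1$. Between the jumps, put $\psi_u(s)=s^3F'_{\nu,u}(s)$. Only terms with $s<\xi_i\le1$ contribute. By (7) and A2, the functions $F_{\nu,u}$, $|\psi_u|$ and $|\psi_u'|$ are thus bounded by a constant $C_1=C_1(K)$. Integration by parts in each term, followed by Proposition 1, gives

$$\iint_0^1\psi_u(s)\,\mathrm ds\,\sigma(\mathrm du)\ge\sum_iw_i\Delta(K_i)=\Delta(K)\sum_iw_i\xi_i^3\ge m\Delta(K)=:4d .$$

Let $p_0=d/C_1$ and $h=p_0/(2N)$, and draw $(u,S)$ uniformly from $S^2\times(0,1)$. With probability at least $2p_0$, one has $\psi_u(S)\ge2d$. The interval $[S,S+2h]$ contains a jump with probability at most $2Nh=p_0$. Hence, with probability at least $p_0$, this interval contains no jump and $F'_{\nu,u}\ge\psi_u\ge2d-2hC_1\ge d$ on it. Call such a pair $(u,S)$ good.

Choose $J$ with $(1-p_0)^J\le\alpha/2$. Draw $J$ independent pairs $(u_j,S_j)$ and use the sizes $t_j=t/J$. On the $j$th line, let $n_j^-$ and $n_j^+$ count the squared half-lengths in $(S_j,S_j+h]$ and in $(S_j+h,S_j+2h]$. Reject $\mathcal P_0$ if, for some $j$,

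$$n_j^+-n_j^->\sqrt{2(n_j^++n_j^-)\log(J/\alpha)} . \tag{9}$$

Under $\mathcal P_0$, convexity gives $\mathrm En_j^+\le\mathrm En_j^-$ for every $(u_j,S_j)$. Given also the sum of the two counts, $n_j^+$ is binomial with success probability at most $1/2$. By Hoeffding's inequality, the probability of rejection is at most $\alpha$.

Under $\nu\in\mathcal P_N(m)$, some pair is good with probability at least $1-\alpha/2$. For a good pair, $\mathrm E(n_j^+-n_j^-)\ge dth^2/J$. The variance of this difference and the mean of the sum are both at most $B=2C_1th/J$. By the inequalities of Chebyshev and Markov, with probability at least $1-\alpha/2$,

$$n_j^+-n_j^-\ge dth^2/J-2\sqrt{B/\alpha}\qquad\text{and}\qquad n_j^++n_j^-\le4B/\alpha .$$

These inequalities imply (9) as soon as $th^3$ exceeds a constant that depends on $K$, $m$ and $\alpha$ only.

*Part 2.* Two random populations will be constructed, one in each class, whose data have nearly the same law. Fix $\varepsilon$ as in (8) and an integer $k\ge2$ with $k+1>2/\gamma$. A number $\eta\in(0,1)$, depending on $K$ only, will be chosen below. Let $n=n(k,\eta)$ be as in Lemma 3 and put $M=\lfloor N/n\rfloor$.

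Divide $(0,1]$ into the intervals $I_i=(z_{i-1},z_i]$, where $z_i=(i/M)^{1/\varepsilon}$. They satisfy $\omega_0(I_i)=1/M$ and $\lambda_1(I_i)\le1/(\varepsilon M)$. Let $Q_i$ be the restriction of $M\omega_0$ to $I_i$. Let $\Xi_i$ and $\Xi_i'$ be the random probability measures given by Lemma 3 for $Q_i$, taken independently for different $i$. Define

$$\omega=\eta\delta_1+\frac1M\Big(Q_1+\sum_{i=2}^M\Xi_i\Big),\qquad\omega'=\eta\delta_1+\frac1M\sum_{i=2}^M\Xi_i' .$$

The measure $\omega'$ consists of at most $N$ atoms. Hence $\omega'/2\in\mathcal P_N(m)$ for $m\le m_0:=\eta/2$.

Next, it is shown that $\omega/2\in\mathcal P_0$ if $\eta$ is small. In this step, constants depend on $K$ and $\varepsilon$ only. One has $\omega\ge(1-\eta)\omega_0$, and $\Xi_i-Q_i$ has total variation norm at most $2\eta$. Also, $z_i/z_{i-1}\le L:=2^{1/\varepsilon}$ for $i\ge2$. For $0<y<1$, it follows that

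$$\int_{(y,1]}\frac{|\omega-\omega_0|(\mathrm d\xi)}\xi\le\eta+2\eta L\int_{y/L}^1\frac{\omega_0(\mathrm d\xi)}\xi\le C\eta y^{\varepsilon-1}. \tag{10}$$

The distributional derivative of $s\mapsto-F_u(s/\xi)$ on $(0,\infty)$ is

$$F_u(b-)\,\delta_{b\xi}(\mathrm ds)-\xi^{-1}F_u'(s/\xi)\mathbf 1_{\{s<b\xi\}}\,\mathrm ds .$$

Integrate it with respect to $\omega-\omega_0$. Use $\omega-\omega_0\ge-\eta\omega_0$ in the first term, and (7) and (10) in the second. Since $b(u)$ is bounded away from zero, one obtains the inequality between measures

$$A''_{\omega,u}\ge A''_{\omega_0,u}-C\eta s^{\varepsilon-1}\mathbf 1_{(0,b)}(s)\,\mathrm ds .$$

By (8), the right-hand side is nonnegative for a sufficiently small $\eta$, which does not depend on $u$, $M$ or $k$. This $\eta$ is now fixed.

It remains to compare the laws of the data. Condition on the directions $u_j$ and the sizes $t_j$. The data then form one Poisson process on the disjoint union of the intervals $[0,b(u_j))$. For any population $\tilde\omega/2$ with $\tilde\omega\ge\eta\delta_1$, its intensity $\Lambda$ is at least $t_j\eta c_0/2$ on the $j$th interval. Denote by $\|\cdot\|$ and $(\cdot,\cdot)$ the norm and the inner product of $L^2(\mathrm ds/\Lambda)$.

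For $\xi<\xi'$, the functions $F_u(s/\xi)$ and $F_u(s/\xi')$ differ by at most $C_0(\xi'-\xi)/\xi'$ on $[0,b\xi)$, and by at most $C_0$ on $[b\xi,b\xi')$. Therefore

$$\int_0^\infty[F_u(s/\xi)-F_u(s/\xi')]^2\,\mathrm ds\le2C_0^2\,|\xi-\xi'| .$$

Suppose that a component $Q_i/M$ of $\tilde\omega$ is replaced with $\Xi/M$, where $\Xi$ is any probability measure on $I_i$. Then $\Lambda$ changes by a function $\zeta$ that is linear in $\Xi-Q_i$. By the last display and Minkowski's inequality,

$$\|\zeta\|^2\le CtM^{-2}\lambda_1(I_i)\le C'tM^{-3}=:\chi^2 .$$

The same bound holds when $Q_1/M$ is removed, because $\int F_u^2(s/\xi)\,\mathrm ds\le C_0^2z_1$ for $\xi\in I_1$. With $t=N^{3-\gamma}$, one has $\chi^2=O(N^{-\gamma})$.

The likelihood ratios $L_\zeta$ of the intensities $\Lambda+\zeta$ with respect to $\Lambda$ satisfy $\mathrm E_\Lambda L_\zeta L_{\zeta'}=\exp(\zeta,\zeta')$. Let $\zeta$ and $\zeta'$ correspond to $\Xi_i$ and $\Xi_i'$, and let $\bar L$ and $\bar L'$ be their likelihood ratios averaged over these random measures. Expand the exponential in a power series. By Lemma 3, the terms of order at most $k$ cancel, so that, for $\chi\le1$,

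$$\mathrm E_\Lambda(\bar L-\bar L')^2=\sum_{l>k}\frac{\|\mathrm E\zeta^{\otimes l}-\mathrm E\zeta'^{\otimes l}\|^2}{l!}\le4e\,\chi^{2k+2}.$$

Now pass from $\omega$ to $\omega'$ by replacing $\Xi_i$ with $\Xi_i'$ for one $i$ at a time, conditioning at each step on the other components. Each step changes the law of the data by $O(\chi^{k+1})$ in total variation. The final removal of $Q_1/M$ changes it by at most $(e^{\chi^2}-1)^{1/2}$. The distance between the two mixtures is thus

$$O(N\chi^{k+1}+\chi)=o(1),$$

uniformly in the directions and sizes. The sum of the two error probabilities of any procedure is therefore at least $1-o(1)$. Since always $e_N(t)\le1$, part 2 follows. □

**Lemma 1.** *Let $K=-K$ be a convex body with $\kappa>0$ almost everywhere, and let $\ell:S^2\to(0,\infty)$ be continuous. For almost every $u$ such that $\ell(u)<\rho_K(u)$, the function $A_{K,u}$ is differentiable at $\ell^2(u)$.*

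*Proof.* Call a boundary point singular if it has more than one outer unit normal. Two known results are used. The singular points can be covered with countably many Lipschitz curves ([16], applied to local graphs of $\partial K$). The directions of the segments contained in $\partial K$ form a $\sigma$-null set (the Ewald–Larman–Rogers theorem; see [10], Section 2.3).

It is first shown that, for almost every $u$, the set

$$\Sigma_u=\{p\in\partial K:\ p\text{ is singular and }p+2\ell(u)u\in\partial K\}$$

is $\mathcal H^1$-null. For a unit vector $e$, let $Z(e)$ be the set of boundary points with an outer normal orthogonal to $e$. By F2, applied to the indicator of a great circle, $\kappa$ has zero integral over $Z(e)$. Hence $\mathcal H^2(Z(e))=0$.

Let $\Gamma$ be one of the covering curves, parametrized by arc length, and consider the Borel set

$$E=\{(\tau,u):\ \Gamma'(\tau)\text{ exists},\ |\Gamma'(\tau)|=1,\ \Gamma(\tau)+2\ell(u)u\in Z(\Gamma'(\tau))\}.$$

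For fixed $\tau$, its section lies in the image of $Z(\Gamma'(\tau))\setminus\{\Gamma(\tau)\}$ under the radial projection from $\Gamma(\tau)$. This projection is locally Lipschitz, so the section is $\sigma$-null. By Fubini's theorem, the section $E_u$ is $\lambda_1$-null for almost every $u$.

Let $T_u=\{\tau:\ \Gamma(\tau)+2\ell(u)u\in\partial K\}$. Almost every $\tau\in T_u$ is a density point of $T_u$ at which $|\Gamma'(\tau)|=1$. If $n$ is an outer normal at $\Gamma(\tau)+2\ell(u)u$, then $\langle\Gamma(\tau')-\Gamma(\tau),n\rangle\le0$ for all $\tau'\in T_u$. Letting $\tau'\to\tau$ from both sides gives $\langle\Gamma'(\tau),n\rangle=0$, that is, $\tau\in E_u$. So $T_u$ is null for almost every $u$, and the claim about $\Sigma_u$ follows.

Fix $u$ for which $\mathcal H^1(\Sigma_u)=0$, $\ell(u)<\rho=\rho_K(u)$ and no boundary segment is parallel to $u$. Then $r=r_{K,u}$ vanishes on the boundary of the projection of $K$. For a unit vector $\theta\in u^\perp$ and $0<l<\rho$, the equation $r(y\theta)=l$ has a unique solution $y=Y(\theta,l)>0$. The function $Y$ is bounded and concave in $l$, and

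$$A_{K,u}(l^2)=\frac1{2\pi}\int Y^2(\theta,l)\,\mathrm d\theta .$$

Consider the chord over $x=Y(\theta,\ell(u))\theta$. By symmetry, it can have a singular endpoint only if $x$ lies in the projection of $\Sigma_u\cup(-\Sigma_u)$. This happens for a null set of $\theta$. For all other $\theta$, the function $r$ is differentiable at $x$. Its radial derivative there is negative, by concavity and because $r(0)>r(x)$. So $Y(\theta,\cdot)$ is differentiable at $\ell(u)$. Concavity and boundedness make the difference quotients of $Y(\theta,\cdot)$ near $\ell(u)$ bounded uniformly in $\theta$, and dominated convergence ends the proof. □

**Lemma 2.** *Let $K=\{G\le0\}$ be smooth and let $b(u)=\max r_{K,u}^2$. Then $b$ is smooth, and $A_{K,u}(b(u)s)$ is a $C^\infty$ function of $(u,s)\in S^2\times[0,1]$ with a strictly negative derivative in $s$. Both functions depend continuously on $G$ in the $C^\infty$ topology. They are jointly smooth in any real parameter on which $G$ depends smoothly.*

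*Proof.* For $x$ in a neighbourhood of the projection of $K$, the function $z\mapsto G(x+zu)$ has a nondegenerate minimum $-m(x)$ at a point $z_0(x)$. The function $m$ is smooth and concave. It is positive inside the projection and zero on its boundary.

The variable $\zeta=\operatorname{sign}(z-z_0)\sqrt{G+m}$ is smooth and has a positive derivative in $z$. Let $z=Z(x,\zeta)$ be the inverse. The function $[Z(x,\zeta)-Z(x,-\zeta)]/(2\zeta)$ is smooth, positive and even in $\zeta$. By Whitney's theorem ([15]), a smooth function that is even in $\zeta$ is a smooth function of $\zeta^2$ and of the remaining variables. Setting $\zeta=\sqrt{m(x)}$ shows that $r^2$ is the product of $m$ and a positive function that is smooth up to the boundary of the projection.

Inside the projection, $r$ has a negative definite Hessian, because $K$ has positive curvature. So $r^2$ has a nondegenerate maximum $b$ at a point $x_0$. Elsewhere, its derivative along the rays from $x_0$ is negative. This includes the boundary points, by the concavity of $m$. Hence the function

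$$y\mapsto\eta=\operatorname{sign}(y)\sqrt{b-r^2(x_0+y\theta)}$$

is smooth and has a positive derivative. Its inverse, defined for $|\eta|\le\sqrt b$, has the form $y=\eta Y(\eta,\theta)$, where $Y$ is smooth and positive and $Y(-\eta,-\theta)=Y(\eta,\theta)$. In polar coordinates about $x_0$,

$$A_{K,u}(b-\eta^2)=\frac{\eta^2}{2\pi}\int Y^2(\eta,\theta)\,\mathrm d\theta .$$

This is smooth and even in $\eta$, and hence smooth in $\eta^2$. Its derivative in $\eta^2$ is the mean of $Y\,\partial y/\partial\eta$ over $\theta$, which is positive.

Apart from algebraic operations, the construction uses only the implicit function theorem, Taylor's formula, integration and Whitney's theorem. These operations preserve smooth dependence on $u$ and on further parameters, and they are continuous in the $C^\infty$ topology. □

**Lemma 3.** *For every integer $k\ge2$ and every $\eta\in(0,1)$ there is $n=n(k,\eta)$ with the following property. For any probability measure $Q$ on an interval, there are random probability measures $\Xi$ and $\Xi'$ on that interval such that $\Xi\ge(1-\eta)Q$, the measure $\Xi'$ consists of at most $n$ atoms, and*

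$$\mathrm E(\Xi-Q)^{\otimes l}=\mathrm E(\Xi'-Q)^{\otimes l},\qquad l=1,\dots,k .$$

*Proof.* Let $X_1,X_2,\dots$ be independent with the law $Q$. For a finite sequence $\mathbf p=(p_i)$ of nonnegative numbers with sum $|\mathbf p|\le1$, put

$$\Xi_{\mathbf p}=Q+\sum_ip_i(\delta_{X_i}-Q),\qquad S_l(\mathbf p)=\sum_ip_i^l .$$

Integrals of bounded functions with respect to $\Xi_{\mathbf p}-Q$ have mean zero. Their joint cumulants of order $l\ge2$ are equal to $S_l(\mathbf p)$ times quantities that do not depend on $\mathbf p$. Their mixed moments of orders $1,\dots,k$ are therefore linear functions of the vector $W(\mathbf p)$ of all distinct products $S_{l_1}\cdots S_{l_q}$ with $q\ge1$, $l_i\ge2$ and $\sum_il_i\le k$.

Let $\mathcal W=\{W(\mathbf p):|\mathbf p|\le\eta\}$ and $\mathcal W'=\{W(\mathbf p):|\mathbf p|=1\}$. The map $(p_1,\dots,p_{k-1})\mapsto(S_2,\dots,S_k)$ has a nonzero Jacobian, of Vandermonde type, whenever the $p_i$ are positive and distinct. So no nonzero polynomial in $S_2,\dots,S_k$ vanishes for all $\mathbf p$ with $|\mathbf p|\le\eta$. This means that $\mathcal W$ lies in no affine hyperplane, and its convex hull has an interior point $W_0$.

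Append $q$ entries equal to $(1-|\mathbf p|)/q$ to $\mathbf p$. This changes each of $S_2,\dots,S_k$ by at most $1/q$, so $\mathcal W$ is contained in the closure of $\mathcal W'$. In finite dimension, a convex set and its closure have the same interior. Hence $W_0$ also belongs to the convex hull of $\mathcal W'$.

There are thus random sequences $\mathbf p$ and $\mathbf p'$, each taking finitely many values, such that $|\mathbf p|\le\eta$, $|\mathbf p'|=1$ and $\mathrm EW(\mathbf p)=\mathrm EW(\mathbf p')$. They do not depend on $Q$. Take them independent of the $X_i$, put $\Xi=\Xi_{\mathbf p}$ and $\Xi'=\Xi_{\mathbf p'}$, and let $n$ be the largest possible length of $\mathbf p'$. □
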